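\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\dee}{{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{{\rm id}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}

\title[False minimising sequences]{False minimising sequences for the $W^{1,\infty}$ steepest descent in Shape Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
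\keywords{Shape optimisation, $W^{1,\infty}$ descent, Lipschitz functions, self-overlap, star-shaped domains}

\begin{document}

\begin{abstract}
In this work, we compare the steepest descents which are given by the Lipschitz semi-norm and by the $W^{1,\infty}$ semi-norm on the current shape, each supplemented with the $L^\infty$ norm.
It has been suggested that the second might produce false minimising sequences.
We prove that it does, for the unconstrained model energy $\int_\Omega Z$, where $Z$ is smooth, has a connected regular zero set, and is positive and radially non-decreasing near infinity.
With Armijo steps and a Lipschitz initial shape of negative energy, the Lipschitz descent is always minimising.
The energy computed by the $W^{1,\infty}$ descent, which counts overlaps, tends instead to an integer multiple of the minimum or to $-\infty$.
Given a dimension $d\geq 2$, an Armijo parameter and $m\geq 2$, we construct a polynomial $Z$ for which this descent, started from the unit ball, falls below $m$ times the (negative) minimum.
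If the steps are shortened so as to avoid overlaps, it never attains the fraction $1/m$ of the minimum.
The optimal shape is a smooth topological ball, which is star-shaped when $d\geq 3$.
\end{abstract}

\maketitle

\section{Introduction}
Many algorithms in Shape Optimisation improve a domain $\Omega$ by applying a map $\id + tV$, where $V$ is a direction of steepest descent for the shape derivative, see \cite{ADJ21} for an overview.
Directions which are steepest in the Lipschitz topology were proposed in \cite{DHH22}, and a relaxation by the $p$-Laplacian appears in \cite{MKS21}.
There are two natural ways to measure such a direction.
The Lipschitz semi-norm compares the values of $V$ at all pairs of points of $\Omega$.
The $W^{1,\infty}$ semi-norm $\|DV\|_{L^\infty(\Omega)}$ is local, which makes it much easier to handle in a computation.
The two agree on convex domains.
On other domains the second has the larger unit ball, so its direction of descent is at least as steep.

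The difference was examined by Herbert \cite[Section 2.2.1]{Her23}.
It is observed there that a bound on $DV$ need not make $\id+tV$ invertible, and it is suggested that the loss of non-local information could result in a false minimising sequence.
The example in that work is a single vector field on an annulus, which is not derived from an energy.
It leaves open whether a steepest descent actually goes wrong, particularly when it starts from a convex shape and the optimal shape has the same topology.

This article answers that question, and so shows that the Lipschitz semi-norm cannot in general be relaxed to the local one.
We consider the energy $\cJ(\Omega)=\int_\Omega Z$, as in \cite[Section 5.3.1]{Her23}, with no constraint on the volume, the centre of mass or the boundary.
The $L^\infty$ norm is added to each semi-norm.
The function $Z$ is smooth, has a connected regular zero set, and is positive and radially non-decreasing near infinity.
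The optimal shape is then $\{Z<0\}$, with energy $\cJ^*<0$.
As in a computation on a moving mesh, a region which is covered several times is counted several times.
Our results are the following.
\begin{itemize}
\item
With Armijo steps, and from any Lipschitz domain of negative energy, the Lipschitz descent gives a minimising sequence.
The energies of the $W^{1,\infty}$ descent tend to $-\infty$ or to $n\cJ^*$ for an integer $n\geq 1$, in which case a subsequence of the shapes converges to the optimal shape counted $n$ times (Theorem \ref{thm:Limit}).
\item
Given $d\geq 2$, an Armijo parameter and $m\geq 2$, there is a polynomial $Z$ for which the $W^{1,\infty}$ descent from the unit ball falls below $m\cJ^*$.
If the steps are shortened so that no overlap occurs, while keeping the Armijo inequality, the energy remains above $\cJ^*/m$.
The optimal shape is a smooth Jordan domain if $d=2$, and is smooth and star-shaped if $d\geq 3$ (Theorem \ref{thm:Ball}).
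\item
For every $Z$ as above, including $|x|^2-1$, there are non-convex initial shapes of almost optimal energy from which the $W^{1,\infty}$ descent falls below $m\cJ^*$, or removes at most the fraction $1/m$ of the initial error if overlaps are avoided (Theorem \ref{thm:Thin}).
\end{itemize}
The second of these is the main contribution.
None of the proofs requires a direction of steepest descent to be known, and the results hold for every choice of such directions.

The closest convergence results known to us are those of Deckelnick, Herbert and Hinze, in \cite{DHH23} for finite elements and in \cite{DHH26} in function space.
They allow for PDE constraints and work on a hold-all domain, which corresponds to the Lipschitz descent here.
Their conclusions concern stationarity, rather than the value to which the energy converges.
That local conditions do not prevent self-contact is classical in elasticity \cite{CN87}, and metrics on meshes which prevent it are constructed in \cite{HL23}.
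We are not aware of an earlier proof that a steepest descent is forced into an overlap, or of a description of its possible limits.

Several of our tools are borrowed.
Lemma \ref{lem:Constancy} is a quantitative form of Allard's strong constancy lemma \cite{All86}, and we prove it with the weak-type Calder\'on--Zygmund estimate, as is done for related results in \cite{DR16}.
We use an injectivity lemma of John \cite{Joh68} and Reshetnyak's theorem on quasiregular maps.
The chaining argument in Lemma \ref{lem:Invisible} is the usual reason that snowflakes are unrectifiable, compare \cite{TW05}.

\subsection*{Outline}
Section \ref{sec:ShapeOpt} introduces the problem and the two methods.
In Section \ref{sec:Small} we study shapes whose shape derivative is small, which leads to the description of the limits in Section \ref{sec:Limit}.
The example which starts from a ball is constructed in Section \ref{sec:Ball}.
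Section \ref{sec:Thin} treats a prescribed energy and closes with some remarks.

\section{Shape Optimisation}\label{sec:ShapeOpt}
Throughout, $d\geq 2$ and matrices carry the spectral norm.
We write $B_R$ for the open ball of radius $R$ about the origin, and $B:=B_1$.
\begin{problem}\label{prob:Main}
Given $Z\in C^\infty(\R^d)$, minimise $\cJ(\Omega):=\int_\Omega Z$ over bounded open sets $\Omega\subset\R^d$.
\end{problem}
\begin{definition}\label{def:Admissible}
We say that $Z\in C^\infty(\R^d)$ is admissible if $\nabla Z\neq 0$ on $\{Z=0\}$, the sets $\{Z<0\}$ and $\{Z>0\}$ are non-empty and connected, and outside of some ball one has $Z>0$ and $x\cdot\nabla Z\geq 0$.
\end{definition}
For admissible $Z$ we set $\Omega^*:=\{Z<0\}$ and $\cJ^*:=\cJ(\Omega^*)<0$.
This shape solves Problem \ref{prob:Main}, since
\begin{equation}\label{eq:Error}
\cJ(\Omega)-\cJ^*=\int_{\Omega\triangle\Omega^*}|Z|.
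\end{equation}

\subsection{Shapes which may overlap}
Let the initial shape $\Omega_0$ be a bounded Lipschitz domain.
For $L\geq 1$, let $\cU_L$ consist of the maps $\Phi\colon\Omega_0\to\R^d$ such that each point has a neighbourhood on which
\begin{equation}
L^{-1}|x-y|\leq|\Phi(x)-\Phi(y)|\leq L|x-y|,
\end{equation}
and such that $\det D\Phi>0$ a.e.
These maps are local homeomorphisms, by invariance of domain, and have Lipschitz extensions to $\overline{\Omega_0}$.
With the multiplicity $N_\Phi(y):=\#\{x\in\Omega_0:\Phi(x)=y\}$, the area formula gives $\int N_\Phi\leq L^d|\Omega_0|$ and
\begin{equation}
J(\Phi):=\int_{\Omega_0}Z(\Phi)\det D\Phi=\int_{\R^d}N_\Phi Z.
\end{equation}
This is the energy which one obtains by summing over the elements of a deformed mesh.
If $\Phi$ is injective, it equals $\cJ(\Phi(\Omega_0))$.
We write $J_Z$ when the integrand needs to be specified.

For $W\in W^{1,\infty}(\Omega_0;\R^d)$, the derivative in the deformed coordinates is $D_\Phi W:=DW(D\Phi)^{-1}$, and the shape derivative is
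\begin{equation}
J'(\Phi)[W]=\int_{\Omega_0}\big(\nabla Z(\Phi)\cdot W+Z(\Phi)\tr D_\Phi W\big)\det D\Phi.
\end{equation}
If $V$ is Lipschitz on $\Phi(\Omega_0)$, then $D_\Phi(V\circ\Phi)=DV\circ\Phi$ and
\begin{equation}\label{eq:Eulerian}
J'(\Phi)[V\circ\Phi]=\int N_\Phi\Div(ZV).
\end{equation}

We will need to know that high multiplicities are rare.
\begin{lemma}\label{lem:Multiplicity}
There is $C$, depending only on $\Omega_0$, such that for $\Phi\in\cU_L$, $r\in(0,1]$ and $\Lambda\geq C(L^2/r)^d$, it holds that $\int(N_\Phi-\Lambda)^+\leq CL^dr$.
\end{lemma}
\begin{proof}
If $B(x,r)\subset\Omega_0$, then $\Phi$ is injective on $B(x,r/L^2)$, see \cite{Joh68}.
Indeed, segments from $\Phi(x)$ of length less than $r/L$ lift to paths from $x$ of length less than $r$.
This defines a continuous right inverse $\Psi$ of $\Phi$ on $B(\Phi(x),r/L)$, and the subset of $B(x,r/L^2)$ on which $\Psi\circ\Phi=\id$ is non-empty, open and closed.

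Cover $\Omega_0$ by $C(L^2/r)^d$ cubes of diameter less than $r/L^2$.
Among the pre-images of a point which have distance at least $r$ from $\partial\Omega_0$, each cube contains at most one.
The remaining part of $\Omega_0$ has measure at most $Cr$, so it contributes at most $CL^dr$ to $\int N_\Phi$.
\end{proof}

\subsection{Two methods of steepest descent}
To control translations we add the $L^\infty$ norm to each semi-norm, which is one of the options in \cite[Section 2.3]{Her23}.
Let $\|W\|_\Phi:=\|W\|_{L^\infty}+\|D_\Phi W\|_{L^\infty}$ and $\Omega:=\Phi(\Omega_0)$.
The two slopes are
\begin{align}
\sigma(\Phi)&:=\max\left\{-J'(\Phi)[W]:\|W\|_\Phi\leq 1\right\},\label{eq:LocalSlope}\\
\sigma_{\Lip}(\Phi)&:=\max\left\{-J'(\Phi)[V\circ\Phi]:\|V\|_{L^\infty(\Omega)}+|V|_{\Lip(\Omega)}\leq 1\right\},\label{eq:LipSlope}
\end{align}
where $|V|_{\Lip(\Omega)}$ is the Lipschitz constant for the Euclidean distance.
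The maxima are attained by weak-$*$ compactness, and $\sigma_{\Lip}\leq\sigma$.

Fix an Armijo parameter $\gamma\in(0,1)$.
We consider sequences of the form
\begin{equation}\label{eq:Iteration}
\Phi_0=\id,\quad\Phi_{k+1}=\Phi_k+t_kW_k,\quad 0\leq t_k\leq\tfrac12,\quad\|D_{\Phi_k}W_k\|_{L^\infty}\leq 1,
\end{equation}
and write $\tau_k:=t_0+\dots+t_{k-1}$.
Locally, $\Phi_{k+1}=(\id+t_kV)\circ\Phi_k$ with $V$ a $1$-Lipschitz map on a small ball.
Since $e^{-2t}\leq 1-t$ and $1+t\leq e^{2t}$ on $[0,\frac12]$, induction gives
\begin{equation}\label{eq:Distortion}
\Phi_k\in\cU_{L_k},\quad L_k:=e^{2\tau_k}.
\end{equation}

\begin{definition}
A run of the $W^{1,\infty}$ method is a sequence \eqref{eq:Iteration} in which $W_k$ is a maximiser in \eqref{eq:LocalSlope} and $t_k$ is the largest $t\in\{\frac12,\frac14,\dots\}$ with
\begin{equation}\label{eq:Armijo}
J(\Phi_k+tW_k)-J(\Phi_k)\leq\gamma tJ'(\Phi_k)[W_k].
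\end{equation}
A run of the Lipschitz method is defined in the same way, with $W_k=V_k\circ\Phi_k$ for a maximiser $V_k$ in \eqref{eq:LipSlope}.
If the slope vanishes, we take $W_k=0$.
\end{definition}
In a run of the Lipschitz method every $\Phi_k$ is injective, because $t_kV_k$ is a contraction.
Our negative results apply to the following larger class.
\begin{definition}
A descent sequence is a sequence \eqref{eq:Iteration} which satisfies
\begin{equation}\label{eq:Decrease}
J(\Phi_{k+1})\leq J(\Phi_k)-\gamma t_k\sigma(\Phi_k)\quad\forall k\geq 0.
\end{equation}
\end{definition}
\begin{example}
A run of the $W^{1,\infty}$ method is a descent sequence.
One also obtains a descent sequence from any other steps in $[0,\frac12]$ which satisfy \eqref{eq:Armijo}, for instance by backtracking until the new shape does not overlap.
One may replace $\|W\|_{L^\infty}$ by the value of $|W|$ at one point, since this enlarges the unit ball.
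Directions which only achieve $J'(\Phi_k)[W_k]\leq-\alpha\sigma(\Phi_k)$, with $\alpha\in(0,1)$, give a descent sequence with parameter $\alpha\gamma$.
\end{example}

\begin{lemma}\label{lem:Armijo}
Let $Z\in C^\infty(\R^d)$, consider a run of either method, and let $s_k$ be the corresponding slope at $\Phi_k$.
If $\tau_k$ is bounded, then $s_k\to 0$.
If $J(\Phi_k)$ is bounded below, then $\liminf_{k\to\infty}(1+\tau_k)s_k=0$.
\end{lemma}
\begin{proof}
We have $|\Phi_k-\id|\leq\tau_k$.
If $\tau_k$ is bounded, then by \eqref{eq:Distortion} the second derivative of
\begin{equation}
t\mapsto J(\Phi_k+tW_k)=\int_{\Omega_0}Z(\Phi_k+tW_k)\det(I+tD_{\Phi_k}W_k)\det D\Phi_k
\end{equation}
is bounded on $[0,\frac12]$ by some $C$ which is independent of $k$.
Hence $t_k\geq\min\{\frac12,(1-\gamma)s_k/C\}$, and $t_k\to 0$ gives $s_k\to 0$.

For the second claim we may now assume that $\tau_k\to\infty$.
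By \eqref{eq:Armijo}, $\sum t_ks_k<\infty$, whereas $\sum_{k<n}t_k/(1+\tau_k)\geq\log(1+\tau_n)\to\infty$.
\end{proof}

\section{Shapes with a small shape derivative}\label{sec:Small}
In view of \eqref{eq:Distortion} and Lemma \ref{lem:Armijo}, we can afford estimates which lose one factor of $\log L$.
The aim of this section is to obtain such an estimate for the energy.

\subsection{A constancy lemma}
For a ball $Q$, let $2Q$ be the concentric ball of twice the radius.
For $u\in L^1(2Q)$, set
\begin{equation}
[u]_Q:=\sup\left\{\int u\Div X:X\in C_c^\infty(2Q;\R^d),\ \|DX\|_{L^\infty}\leq 1\right\}.
\end{equation}
We write $\Delta^{-1}$ for convolution with the fundamental solution of the Laplacian.
The Calder\'on--Zygmund estimate \cite[Chapter II]{Ste70} states that $|\{|\partial_i\partial_j\Delta^{-1}f|>\lambda\}|\leq C\|f\|_{L^1}/\lambda$ for $f\in C_c^\infty(\R^d)$ and $\lambda>0$.
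\begin{lemma}\label{lem:Constancy}
There is $C$, depending only on $d$, with the following property.
If $u\in L^1(2Q)$ takes non-negative integer values, there is an integer $n\geq 0$ such that
\begin{equation}
|\{x\in Q:|u(x)-n|\geq l\}|\leq C[u]_Q/l\quad\mbox{for }l=1,2,\dots
\end{equation}
\end{lemma}
\begin{proof}
By scaling, let $Q=B$.
We show that for any $u\in L^1(B_2)$ there is $a\in\R$ with
\begin{equation}\label{eq:Weak}
|\{x\in B:|u(x)-a|>\lambda\}|\leq C[u]_Q/\lambda\quad\forall\lambda>0.
\end{equation}
By the Hahn--Banach and Riesz theorems, there is a matrix measure $S$ of mass at most $C[u]_Q$ such that $\partial_iu=\sum_j\partial_jS_{ij}$ in $B_2$.
Let us first replace $u$ and $S$ by mollifications, so that this identity holds in $B_{7/4}$.
Take $\zeta\in C_c^\infty(B_{7/4})$ with $\zeta=1$ on $B_{3/2}$ and set
\begin{equation}
v:=\sum_{i,j}\partial_i\partial_j\Delta^{-1}(\zeta S_{ij}),\quad h:=u-v.
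\end{equation}
Then $|\{|v|>\lambda\}|\leq C\|S\|_{L^1}/\lambda$, and $h$ is harmonic in $B_{3/2}$.
If $\varphi\in C_c^\infty(B_{1/4})$ is radial with integral one, then $h=\varphi*h$ in $B$, so there
\begin{equation}
\partial_lh=\sum_j\partial_j\varphi*S_{lj}-\sum_{i,j}(\partial_l\partial_i\partial_j\Delta^{-1}\varphi)*(\zeta S_{ij}).
\end{equation}
These kernels are smooth, therefore $|h-h(0)|\leq C\|S\|_{L^1}$ in $B$.
This gives \eqref{eq:Weak} for the mollifications, with $a=h(0)$ and with the original $[u]_Q$ on the right.
As the mollifications converge in $L^1(B)$, the estimate shows that these numbers $a$ remain bounded.
Fatou's lemma, along a subsequence, then gives \eqref{eq:Weak} for $u$.

Finally, let $n$ be a non-negative integer nearest to $a$.
Then $|u-n|\leq|u-a|+|a-n|\leq 2|u-a|$, and the result follows.
\end{proof}

\subsection{Estimating the energy}
In this subsection, $Z\in C^\infty(\R^d)$ has $\nabla Z\neq 0$ on $\{Z=0\}$, and $A:=\{Z<0\}$ is non-empty, bounded and connected.
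We fix a ball $Q$ with $\overline{2Q}\subset A$.
\begin{lemma}\label{lem:Fields}
There are $\rho\in C_c^\infty(Q)$ with $\int\rho=\int_AZ$ and a Lipschitz field $V^-$ on $\R^d$, vanishing outside of $A$, such that $\Div(ZV^-)=Z-\rho$ in $A$.
If $Z$ is admissible, there is also a Lipschitz field $V^+$ on $\R^d$, vanishing on $\overline A$, such that $\Div(ZV^+)\geq Z$ in $\{Z>0\}$.
\end{lemma}
\begin{proof}
We use the standard fact that, on a connected open set, a compactly supported smooth function with zero integral is the divergence of a compactly supported smooth field.

Near $\partial A$, take coordinates $(y,s)$ with $y\in\partial A$ and $s$ the signed distance, and let $j(y,s)$ be the volume element.
The field $j^{-1}\left(\int_0^sZj\,\dee s'\right)\nabla s$ has divergence $Z$ and vanishes to second order on $\partial A$.
After a cut-off, we have $X\in C_c^\infty(\R^d;\R^d)$ such that $\Div X=Z$ near $\partial A$, and $X/Z$ is smooth and vanishes on $\partial A$.
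Choose any $\rho\in C_c^\infty(Q)$ with $\int\rho=\int_AZ$.
Then $Z-\Div X-\rho=\Div Y$ in $A$ for some $Y\in C_c^\infty(A;\R^d)$, and we set $V^-:=(X+Y)/Z$ in $A$.

Now let $Z$ be admissible and $D:=\{Z>0\}$.
Take $R$ such that $B_R$ contains $\overline A$ and the support of $X$, and $x\cdot\nabla Z\geq 0$ outside of $B_R$.
Let $\chi$ be smooth, with $\chi=0$ on $B_R$ and $\chi=1$ outside of $B_{R+1}$.
For $M\geq 1$, set $X_1:=X+M\chi Zx$ and $g:=\Div X_1-Z$.
Then $g=0$ near $\partial A$ and $g\geq 0$ outside of $B_{R+1}$.
By the divergence theorem, $\int_{D\cap B_{R+1}}g\geq 0$ if $M$ is large.
Let $\psi\in C_c^\infty(\R^d;[0,1])$ equal $1$ on $B_{R+1}$.
In $D$ we may write $\psi g=\Div Y_1+\rho_1$ with $Y_1\in C_c^\infty(D;\R^d)$ and $\rho_1\geq 0$, so that
\begin{equation}
\Div(X_1-Y_1)-Z=(1-\psi)g+\rho_1\geq 0.
\end{equation}
We set $V^+:=(X_1-Y_1)/Z$ in $D$.
This field equals $Mx$ for large $|x|$, so it is Lipschitz.
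\end{proof}

\begin{proposition}\label{prop:Integer}
There are $s_0\in(0,1)$ and $C$, depending only on $Z$, $Q$ and $\Omega_0$, with the following property.
Let $\Phi\in\cU_L$ and $s\in(0,s_0]$ satisfy
\begin{equation}\label{eq:SmallSlope}
|J'(\Phi)[V\circ\Phi]|\leq s\left(\|V\|_{L^\infty(\R^d)}+|V|_{\Lip(\R^d)}\right)
\end{equation}
for all Lipschitz $V$ which vanish outside of $A$.
Then $N_\Phi$ equals some integer $n$ on more than half of $Q$, and
\begin{equation}
\int_Q|N_\Phi-n|+\left|\int_A(N_\Phi-n)Z\right|\leq Cs\left(1+\log\frac Ls\right).
\end{equation}
\end{proposition}
\begin{proof}
Taking $V=X/Z$ in \eqref{eq:SmallSlope} and using \eqref{eq:Eulerian}, we find $[N_\Phi]_Q\leq Cs$.
Let $n$ be given by Lemma \ref{lem:Constancy}.
If $s_0$ is small, $N_\Phi=n$ on more than half of $Q$, and so $n\leq CL^d$.
By Lemma \ref{lem:Multiplicity} with $r=s/L^d$, there is an integer $\Lambda$ with $n\leq\Lambda\leq C(L^{d+2}/s)^d$ and $\int(N_\Phi-\Lambda)^+\leq Cs$.
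For $l>\Lambda$, the inequality $|N_\Phi-n|\geq l$ implies $N_\Phi\geq l$.
Therefore
\begin{equation}
\int_Q|N_\Phi-n|\leq\sum_{l=1}^\Lambda\frac{Cs}{l}+\int(N_\Phi-\Lambda)^+\leq Cs\left(1+\log\frac Ls\right).
\end{equation}
It remains to note that, by Lemma \ref{lem:Fields},
\begin{equation*}
\int_A(N_\Phi-n)Z=J'(\Phi)[V^-\circ\Phi]+\int_Q(N_\Phi-n)\rho.\qedhere
\end{equation*}
\end{proof}

\section{The limit of the energy}\label{sec:Limit}
We may now describe the possible outcomes of the two methods.
\begin{theorem}\label{thm:Limit}
Let $Z$ be admissible and let $\Omega_0$ be a bounded Lipschitz domain with $\cJ(\Omega_0)<0$.
\begin{enumerate}
\item[(i)] In every run of the Lipschitz method, the shapes $\Omega_k:=\Phi_k(\Omega_0)$ satisfy $\cJ(\Omega_k)\to\cJ^*$ and $|\Omega_k\triangle\Omega^*|\to 0$.
\item[(ii)] In every run of the $W^{1,\infty}$ method, either $J(\Phi_k)\to-\infty$, or $J(\Phi_k)\to n\cJ^*$ for an integer $n\geq 1$.
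In the second case, a subsequence of $N_{\Phi_k}$ converges to $n\mathbf 1_{\Omega^*}$ in $L^1_{\rm loc}(\R^d\setminus\partial\Omega^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider a run of either method for which the non-increasing sequence $J(\Phi_k)$ has a finite limit $J_\infty<0$.
By Lemma \ref{lem:Armijo} and $\sigma_{\Lip}\leq\sigma$, along a subsequence there are positive numbers $s_k\geq\sigma_{\Lip}(\Phi_k)$ with $(1+\tau_k)s_k\to 0$.
We work along this subsequence.
Since $|\Phi_k|\leq C+\tau_k$, Lemma \ref{lem:Fields} gives
\begin{equation}
0\leq\int_{\{Z>0\}}N_{\Phi_k}Z\leq J'(\Phi_k)[V^+\circ\Phi_k]\leq C(1+\tau_k)s_k\to 0.
\end{equation}
Let $Q$ be any ball with $\overline{2Q}\subset\Omega^*$.
By Proposition \ref{prop:Integer} and \eqref{eq:Distortion}, for large $k$ there are integers $n_k$ with
\begin{equation}
\int_Q|N_{\Phi_k}-n_k|+\left|\int_{\Omega^*}N_{\Phi_k}Z-n_k\cJ^*\right|\leq Cs_k\left(1+2\tau_k+\log\frac1{s_k}\right)\to 0.
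\end{equation}
Thus $J(\Phi_k)-n_k\cJ^*\to 0$.
It follows that $n_k$ is eventually equal to $n:=J_\infty/\cJ^*>0$, which does not depend on $Q$.
This proves (ii).

For the Lipschitz method each $\Phi_k$ is injective, so $J(\Phi_k)\geq\cJ^*$ and hence $n=1$.
The convergence in measure follows from \eqref{eq:Error}, since $\{Z=0\}$ is a null set and $Z$ is bounded away from zero near infinity.
\end{proof}

\section{False minimising sequences which start from a ball}\label{sec:Ball}
In this section $\Omega_0=B$.
We first show that a ball which grows along a ring cannot come to rest.
We then cut the ring, so that the optimal shape becomes a topological ball, in such a way that the descent does not notice the cut.

\subsection{A ring-shaped minimiser}
Let $a:=(4,0,\dots,0)$, let $z(x):=x_1-4+\mathrm ix_2\in\mathbb C$, and set
\begin{equation}
Z_0(x):=(|x-a|^2+15)^2-64|z(x)|^2,\quad A:=\{Z_0<0\}.
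\end{equation}
Let $\mathcal C$ be the circle with centre $a$ and radius $4$ in the $(x_1,x_2)$-plane.
Then $Z_0=(\dist(\cdot,\mathcal C)^2-1)(|x-a|^2+15+8|z|)$.
Hence $A$ is the ring of points at distance less than one from $\mathcal C$, $\nabla Z_0\neq 0$ on $\partial A$, and $B\subset A\subset B_9$.
\begin{definition}
We say that $\Phi\in\cU_L$ has an angle if there is a continuous $\vartheta\colon\Phi^{-1}(A)\to\R$ with $z(\Phi)=|z(\Phi)|e^{\mathrm i\vartheta}$.
\end{definition}
\begin{proposition}\label{prop:Ring}
For each $b>0$ there is $c>0$ with the following property.
If $\Phi\in\cU_L$ has an angle and $\int_AN_\Phi Z_0\leq-b$, then there is $W$ with $\|W\|_\Phi\leq 1$, vanishing wherever $\Phi\notin A$, such that
\begin{equation}
-J_{Z_0}'(\Phi)[W]\geq\frac{c}{1+\log L}.
\end{equation}
\end{proposition}
\begin{proof}
Let $s:=c/(1+\log L)$, where $c$ will be chosen small.
Suppose that $|J'_{Z_0}(\Phi)[W]|\leq s\|W\|_\Phi$ for all $W$ which vanish wherever $\Phi\notin A$.

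For $i\in\mathbb Z$, let $Q_i$ be the ball of radius $\frac14$ about the point of $\mathcal C$ with angle $\theta_i:=2\pi i/q$.
We fix the integer $q$ so large that $|Q_i\cap Q_{i+1}|>\frac12|Q_0|$.
Define the sheets
\begin{equation}
\Sigma_i:=\left\{x\in B:\Phi(x)\in 2Q_i,\ |\vartheta(x)-\theta_i|<\tfrac\pi2\right\},
\end{equation}
and let $N_i$ be the multiplicity of $\Phi|_{\Sigma_i}$.
On $2Q_i$, the argument of $z$ is within $\frac\pi8$ of $\theta_i$ modulo $2\pi$.
Therefore the open sets $\Sigma_{i+qj}$, $j\in\mathbb Z$, partition $\Phi^{-1}(2Q_i)$, and $N_i=N_{i+1}$ on $Q_i\cap Q_{i+1}$.

The local semi-norm allows these sheets to move independently.
Take finitely many $X_j\in C_c^\infty(2Q_i;\R^d)$ with $|DX_j|\leq 1$.
Let $W:=(X_j/Z_0)\circ\Phi$ on $\Sigma_{i+qj}$, and $W:=0$ elsewhere.
Then $W$ is locally Lipschitz, $\|W\|_\Phi\leq C$ regardless of the number of sheets, and $J'_{Z_0}(\Phi)[W]=\sum_j\int N_{i+qj}\Div X_j$.
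Summing over $i=0,\dots,q-1$, we obtain $\sum_{i\in\mathbb Z}[N_i]_{Q_i}\leq Cs$.
If $c$ is small, Lemma \ref{lem:Constancy} gives integers $n_i\geq 0$ with
\begin{equation}\label{eq:Sheets}
\sum_{i\in\mathbb Z}|\{y\in Q_i:N_i(y)\neq n_i\}|<\tfrac12|Q_0|.
\end{equation}
By considering $Q_i\cap Q_{i+1}$, one sees that $n_i=n_{i+1}$ for all $i$.
Since $\sum_jN_{qj}=N_\Phi$ is integrable on $Q_0$, the common value is zero.
By \eqref{eq:Sheets}, $N_\Phi=0$ on more than half of $Q_0$.

Proposition \ref{prop:Integer}, for $Z_0$ and $Q_0$, therefore applies with $n=0$ and yields
\begin{equation}
b\leq Cs\left(1+\log\frac Ls\right)\leq Cc\left(2+\log\frac1c\right).
\end{equation}
This is false if $c$ is small.
\end{proof}

In the plane, this already gives an explicit example of a forced overlap.
\begin{example}\label{ex:Annulus}
Let $d=2$ and $Z=Z_0=(|x-a|^2-9)(|x-a|^2-25)$.
For any $\gamma$, every run of the $W^{1,\infty}$ method from the unit disc loses injectivity after finitely many steps.

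Indeed, suppose that all $\Phi_k$ are injective.
As $\int_{B(a,5)}Z_0=\frac{625\pi}{3}>0>J(\Phi_k)$, the set $\Phi_k(B)$ misses a point $y$ with $|y-a|<3$.
Then $\Phi_k-y$ has a continuous argument on $B$.
The complex number $(x-y)/(x-a)$ has positive real part for $x\in A$, so $\Phi_k$ has an angle.
Since $\int_AN_{\Phi_k}Z_0\leq\cJ(B)<0$, Proposition \ref{prop:Ring} gives $\sigma(\Phi_k)\geq c/(1+2\tau_k)$.
The energies are bounded below, so this contradicts Lemma \ref{lem:Armijo}.
\end{example}

\subsection{A cut which the shape derivative does not see}
Let $K_0\subset[0,1]\times[0,\frac12]$ be the von Koch curve from $(0,0)$ to $(1,0)$.
Its standard parametrisation $\kappa\colon[0,1]\to K_0$ satisfies
\begin{equation}\label{eq:Koch}
C^{-1}|s-t|^\alpha\leq|\kappa(s)-\kappa(t)|\leq C|s-t|^\alpha,\quad\alpha=\frac{\log 3}{\log 4}<1,
\end{equation}
see for example \cite{Tuk81}.
The translates $K_j:=K_0+(j,0)$ join to form a simple curve $K:=\bigcup_{j\in\mathbb Z}K_j$.
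We define a closed set $\Gamma$, the cut, and its edge $P\subset\Gamma$ as follows.
If $d=2$, let
\begin{equation}
h(x):=x-a,\quad\Gamma:=a+\bigcup_{j\geq 0}K_j,\quad P:=\{a\}.
\end{equation}
If $d\geq 3$, let
\begin{equation}
h(x):=\frac4{x_1}(x_3,x_2),\quad\Gamma:=\{x:x_1\geq 4,\ h(x)\in K\},\quad P:=\Gamma\cap\{x_1=4\}.
\end{equation}
In both cases $\Gamma\subset\{x_1\geq 4\}$, $h(\Gamma)\subset K$, $Dh$ has rank two on $\Gamma$, and $P\cap\overline A=\emptyset$.

\begin{lemma}\label{lem:Topology}
If $\Phi\in\cU_L$ and $\Phi(B)\cap P=\emptyset$, then $\Phi$ has an angle.
Furthermore, every compact subset of $\R^d\setminus\Gamma$ lies in a bounded domain $G$ with $\overline G\cap\Gamma=\emptyset$, which is a smooth Jordan domain if $d=2$, and is star-shaped about the origin with a smooth positive radial function if $d\geq 3$.
\end{lemma}
\begin{proof}
Let $d=2$.
The first claim holds because $z\circ\Phi$ does not vanish on the simply connected set $B$.
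As $\Gamma\cup\{\infty\}$ is an arc in the Riemann sphere, $\R^2\setminus\Gamma$ is a simply connected domain.
For $G$ we take the image of $B_r$ under a Riemann map, with $r$ close to $1$.

Let $d\geq 3$.
The curve $K$ separates $\R\times[1,\infty)$ from $\R\times(-\infty,-1]$.
Hence there is a continuous $w$ on $\R^2$ which vanishes exactly on $K$, and which is positive on the first half-plane and negative on the second.
The function $\tilde z(x):=x_1-4+\mathrm iw(x_3,x_2)$ vanishes only on $P$, so $\tilde z\circ\Phi$ has a continuous argument on $B$.
On $A$, the quotient $z/\tilde z$ is never a negative real number: this would require $x_1=4$, in which case $|x_2|>3$ and $w$ has the sign of $x_2$.
Adding the principal argument of this quotient gives an angle.

A ray from the origin which enters $\Gamma$ remains in $\Gamma$.
Add the origin to the given compact set.
The last radius at which a ray meets this set is then smaller than the first radius at which it meets $\Gamma$.
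As functions of the direction, the former is upper semi-continuous and the latter is lower semi-continuous.
A partition of unity gives a smooth radial function which lies strictly between them.
\end{proof}

The reason for using the Koch curve is that the boundary of a shape of bounded distortion cannot follow it.
We write $\Gamma_r:=\{\dist(\cdot,\Gamma)<r\}$.
We will use Reshetnyak's theorem \cite[Theorem I.4.1]{Ric93} in the following form: a Lipschitz map $\R^d\to\R^d$ whose Jacobian is bounded below a.e.\ by a positive constant is a non-constant quasiregular map, and so the pre-image of each point is discrete.
\begin{lemma}\label{lem:Invisible}
For fixed $L$ and $R$, the quantity
\begin{equation}
\omega(r):=\sup\left\{\cH^{d-1}\big(\partial B\cap\Phi^{-1}(\Gamma_r)\big):\Phi\in\cU_L,\ |\Phi|\leq R\right\}
\end{equation}
tends to zero as $r\to 0$.
\end{lemma}
\begin{proof}
Suppose not.
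By the Arzel\`a--Ascoli theorem and the weak continuity of Jacobians, there is then an $L$-Lipschitz map $\Phi\colon\overline B\to\R^d$ with $\det D\Phi\geq L^{-d}$ such that $\cH^{d-1}(\partial B\cap\Phi^{-1}(\Gamma_r))$ is bounded away from zero.
As $\Gamma$ is closed, for some $j$ the set
\begin{equation}
\Theta:=\{x\in\partial B:\Phi(x)\in\Gamma,\ h(\Phi(x))\in K_j\}
\end{equation}
has positive measure.
Let $x_0\in\Theta$ be a point of density at which $\Phi|_{\partial B}$ is differentiable, and let $\ell$ be this tangential derivative.

Fix a unit tangent vector $v$ and an integer $n\geq 1$.
As $\rho\to 0$, we may choose $x_i\in\Theta$ with $x_i=x_0+\frac in\rho v+o(\rho)$ for $i=1,\dots,n$.
Write $h(\Phi(x_i))=\kappa(s_i)+(j,0)$.
Since $h\circ\Phi$ is Lipschitz near $x_0$, \eqref{eq:Koch} gives $|s_{i+1}-s_i|\leq C(\rho/n)^{1/\alpha}$ for small $\rho$, and then
\begin{equation}
|h(\Phi(x_n))-h(\Phi(x_0))|\leq C|s_n-s_0|^\alpha\leq Cn^{\alpha-1}\rho.
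\end{equation}
Letting $\rho\to 0$ and then $n\to\infty$, we find $Dh(\Phi(x_0))\ell v=0$.
The range of $\ell$ therefore has dimension at most $d-2$, so $\ell$ vanishes on a line.

Extend $\Phi$ to a Lipschitz map on $\R^d$.
Along a sequence $\rho\to 0$, the maps $\rho^{-1}(\Phi(x_0+\rho\,\cdot)-\Phi(x_0))$ converge locally uniformly to a Lipschitz map $\Psi$.
It satisfies $\det D\Psi\geq L^{-d}$ in the half-space $\{x\cdot x_0<0\}$ and $\Psi=\ell$ on its boundary.
Let $\mathsf R_1$ be the reflection in this boundary and $\mathsf R_2$ the reflection in a hyperplane which contains the range of $\ell$.
Redefine $\Psi$ on the other half-space as $\mathsf R_2\circ\Psi\circ\mathsf R_1$.
The result is Lipschitz, has Jacobian at least $L^{-d}$ a.e., and vanishes on a line.
This contradicts Reshetnyak's theorem.
\end{proof}

To make use of this, we recall that the shape derivative only depends on boundary values.
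\begin{lemma}\label{lem:Boundary}
For $Y\in C^\infty(\R^d)$, $\Phi\in\cU_L$ and $W\in W^{1,\infty}(B;\R^d)$, it holds that
\begin{equation}
|J_Y'(\Phi)[W]|\leq L^{d-1}\int_{\partial B}|Y(\Phi)||W|\,\dee\cH^{d-1}.
\end{equation}
\end{lemma}
\begin{proof}
With $U:=Y(\Phi)W$, one has $J'_Y(\Phi)[W]=\int_B\cof D\Phi:DU$.
By the Piola identity, this integral is unchanged if $U$ is multiplied by $(1-\dist(\cdot,\partial B)/\epsilon)^+$.
We use $|\cof D\Phi|\leq L^{d-1}$ and let $\epsilon\to 0$.
\end{proof}

\subsection{The example}
\begin{theorem}\label{thm:Ball}
Let $d\geq 2$, $\gamma\in(0,1)$, $m\geq 2$ and $\Omega_0=B$.
There are an admissible polynomial $Z$ and $T>0$ with the following properties.
The optimal shape $\Omega^*$ contains $\overline B$.
It is a smooth Jordan domain if $d=2$, and is star-shaped about the origin with a smooth radial function if $d\geq 3$.
Furthermore:
\begin{enumerate}
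\item[(i)] every descent sequence satisfies $J(\Phi_k)<m\cJ^*$ as soon as $\tau_k>T$;
\item[(ii)] every descent sequence of injective maps satisfies $\tau_k\leq T$ and $J(\Phi_k)>\cJ^*/m$ for all $k$;
\item[(iii)] every run of the $W^{1,\infty}$ method has $\tau_k>T$ after finitely many steps, while every run of the Lipschitz method has $J(\Phi_k)\to\cJ^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the constants.}
Let
\begin{equation}
\beta:=-\int_BZ_0>0,\quad E:=-\int_AZ_0\geq\beta,\quad C_0:=1+\max_{\overline A}|Z_0|.
\end{equation}
Let $c$ be given by Proposition \ref{prop:Ring} for $b=\beta/2$.
Choose $T$ such that
\begin{equation}\label{eq:ChoiceT}
\frac{\gamma c}{4}\log(1+2T)\geq 6m^2E,
\end{equation}
and set $L:=e^{2T}$ and $R:=9+2L$.
By Lemma \ref{lem:Invisible}, we may choose $\eta,r\in(0,1)$ such that
\begin{equation}\label{eq:ChoiceEta}
\eta L^d|B|\leq\frac\beta8,\quad L^{d-1}\left(\eta\cH^{d-1}(\partial B)+C_0\omega(r)\right)\leq\frac{c}{4(1+2T)}.
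\end{equation}

\emph{Step 2: the function $Z$.}
Let $\psi\in C_c^\infty(A\setminus\Gamma;[0,1])$ equal $1$ on the compact set $\{Z_0\leq-\eta/3\}\setminus\Gamma_r$.
Let $g\in C_c^\infty(\{x_1<-2\})$ satisfy $0\leq g\leq\eta/3$ and $\int g=3mE$.
Its support meets neither $\overline A$ nor $\Gamma$.
By Lemma \ref{lem:Topology}, take a domain $G$ which contains $\overline B$ and the supports of $\psi$ and $g$.
Let $\zeta$ be smooth, negative in $G$ and positive outside of $\overline G$, with $\nabla\zeta\neq 0$ on $\partial G$.
We take $\zeta$ so small that $|\zeta|\leq\eta/3$ and $\int_G|\zeta|\leq E$.

The compact set $P\cap\overline{B_R}$ is disjoint from $\overline A\cup\overline G$.
So is its closed $\rho$-neighbourhood $P_\rho$, for some $\rho\in(0,1)$.
Let $\chi\geq 0$ be smooth and compactly supported outside of $\overline A\cup\overline G$, with $\chi=1$ on $P_\rho$.
We set
\begin{equation}
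\tilde Z:=\psi Z_0-g+\zeta+(H+1)\chi,\quad H:=C_0(2L^3/\rho)^d.
\end{equation}
Here $\psi Z_0$ is the cut ring, $-g$ is a wide and shallow well which holds most of the optimal energy, and the last term is a wall along the edge of the cut.
We have $\{\tilde Z<0\}=G$, $\tilde Z=\zeta$ near $\partial G$, and $-(3m+2)E\leq\int_G\tilde Z\leq-3mE$.

Let $B_{R'}$ contain $\overline A\cup\overline G\cup P_\rho$.
Take a polynomial $p$ close to $\tilde Z$ in $C^1(\overline{B_{R'+2}})$, and then set $Z:=p+(|x|/(R'+1))^{2n}$ with $n$ large.
Then $Z$ is as close to $\tilde Z$ in $C^1(\overline{B_{R'}})$ as we wish, $Z>0$ outside of $B_{R'}$, and $x\cdot\nabla Z\geq 0$ near infinity.
Its zero set is a small $C^1$ perturbation of $\partial G$.
Hence $Z$ is admissible, $\Omega^*$ has the stated geometry, and
\begin{align}
&Z\geq\min\{Z_0,0\}-\eta\quad\mbox{in }\R^d,\label{eq:Z1}\\
&|Z-Z_0|\leq\eta\quad\mbox{in }\overline A\setminus\Gamma_r,\qquad|Z-Z_0|\leq C_0\quad\mbox{in }\overline A,\label{eq:Z2}\\
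&Z\geq H\quad\mbox{in }P_\rho,\label{eq:Z3}\\
&-6mE<\cJ^*<-2mE.\label{eq:Z4}
\end{align}
Since $B\subset A\setminus\Gamma_r$, \eqref{eq:Z2} and \eqref{eq:ChoiceEta} give $\cJ(B)\leq-\frac78\beta$.

\emph{Step 3: a lower bound for the slope.}
We claim that, for $0\leq\tau\leq T$,
\begin{equation}\label{eq:SlopeBound}
\Phi\in\cU_{e^{2\tau}}\mbox{ and }J(\Phi)\leq-\tfrac34\beta\quad\Longrightarrow\quad\sigma(\Phi)\geq\frac{3c}{4(1+2\tau)}.
\end{equation}
For such $\Phi$, \eqref{eq:Z1} and \eqref{eq:ChoiceEta} give
\begin{equation}\label{eq:RingMass}
\int_AN_\Phi Z_0\leq J(\Phi)+\frac\beta8\leq-\frac\beta2.
\end{equation}
In particular $\Phi(B)$ meets $A$, and since $\Phi$ is $L$-Lipschitz, $|\Phi|\leq R$.

Suppose that $\Phi(x)\in P$ for some $x\in B$.
The set $B\cap B(x,\rho/L)$ contains a ball of radius $\rho/(2L)$ and is mapped into $P_\rho$.
Using \eqref{eq:Z3}, and $Z\geq-C_0$ elsewhere, we find
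\begin{equation}
J(\Phi)\geq HL^{-d}\left(\frac\rho{2L}\right)^d|B|-C_0L^d|B|=0,
\end{equation}
which is a contradiction.
Thus $\Phi$ has an angle, by Lemma \ref{lem:Topology}.

Let $W$ be given by Proposition \ref{prop:Ring}, so that $-J'_{Z_0}(\Phi)[W]\geq c/(1+2\tau)$.
On $\partial B$, we have $|W|\leq 1$, and $W=0$ wherever $\Phi\notin\overline A$.
Lemma \ref{lem:Boundary} with $Y=Z-Z_0$, together with \eqref{eq:Z2} and \eqref{eq:ChoiceEta}, shows that
\begin{equation}
|J_Z'(\Phi)[W]-J_{Z_0}'(\Phi)[W]|\leq\frac c{4(1+2T)}.
\end{equation}
This proves \eqref{eq:SlopeBound}.

\emph{Step 4: conclusion.}
Consider a descent sequence.
Its energies do not increase, so \eqref{eq:SlopeBound} applies to $\Phi_k$ with $\tau=\tau_k$ whenever $\tau_k\leq T$.
If $n$ is the first index with $\tau_n>T$, then by \eqref{eq:Decrease}, \eqref{eq:ChoiceT} and \eqref{eq:Z4},
\begin{equation}
J(\Phi_n)\leq-\frac{\gamma c}2\sum_{k<n}\frac{t_k}{1+2\tau_k}\leq-\frac{\gamma c}2\int_0^T\frac{\dee t}{1+2t}\leq-6m^2E<m\cJ^*.
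\end{equation}
This is (i).
Injective maps have $J(\Phi_k)\geq\cJ^*$, so a descent sequence of such maps has $\tau_k\leq T$ for all $k$.
For these maps $N_{\Phi_k}\leq 1$, and \eqref{eq:RingMass} gives
\begin{equation}
J(\Phi_k)\geq-E-\frac\beta8>-2E>\frac{\cJ^*}{m},
\end{equation}
which is (ii).
Finally, a run of the $W^{1,\infty}$ method with $\tau_k\leq T$ for all $k$ would have $\sigma(\Phi_k)\to 0$ by Lemma \ref{lem:Armijo}, contradicting \eqref{eq:SlopeBound}.
The statement on the Lipschitz method is Theorem \ref{thm:Limit}.
\end{proof}

Notice that $J(\Phi_k)<m\cJ^*$ forces a set of positive measure to be covered more than $m$ times, although $\det D\Phi_k>0$ throughout.
A test of the Jacobian will therefore not detect the failure.

\begin{remark}\label{rem:PDE}
Parts (i) and (ii) persist under a weak coupling to a PDE.
Consider the energy $\int_\Omega(u_\Omega+Z)$, where $u_\Omega\in H^1_0(\Omega)$ solves $-\Delta u_\Omega=F$ for a constant $F>0$.
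Pulled back to $B$, this is $J+F\mathcal T$ with
\begin{equation}
\mathcal T(\Phi):=\max_{v\in H^1_0(B)}\int_B\left(2v-|(D\Phi)^{-T}\nabla v|^2\right)\det D\Phi.
\end{equation}
On $\cU_L$ one has $0\leq\mathcal T\leq C_L$ and, by differentiating the integrand at the maximiser, $|\mathcal T'(\Phi)[W]|\leq C_L\|W\|_\Phi$.
Hence, for sufficiently small $F$, the initial energy is at most $-\frac34\beta$, \eqref{eq:SlopeBound} holds with $\frac12c$ in place of $\frac34c$, and the infimum of the new energy over bounded open sets satisfies \eqref{eq:Z4}.
Step 4 then gives (i) and (ii) for the new energy and its infimum.
\end{remark}

\section{False minimising sequences for a given energy}\label{sec:Thin}
In Theorem \ref{thm:Ball} the initial shape was prescribed and we chose the energy.
Let us now do the opposite.

\subsection{Thin initial shapes}
\begin{definition}
We say that $\Omega_0$ is $\epsilon$-thin if there are $x_0,x_1\in\Omega_0$ such that every point of $\Omega_0$ can be joined to every path from $x_0$ to $x_1$ by a path of length at most $\epsilon$, all paths lying in $\Omega_0$.
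\end{definition}
\begin{example}\label{ex:Beads}
A bounded connected open set $G$ may be filled, up to arbitrarily small measure, by an $\epsilon$-thin Lipschitz domain which is homeomorphic to a ball.
By Vitali's theorem, finitely many disjoint closed balls of diameter less than $\epsilon/2$ fill almost all of $G$.
Thread them, along diameters, on a smooth simple arc in $G$ which runs from the first centre $x_0$ to the last centre $x_1$.
This may be done one ball at a time, since neither the chain built so far nor the remaining balls disconnect $G$.
We take the union of the open balls with a sufficiently narrow tube about the arc.
Any path from $x_0$ to $x_1$ then visits each ball and each cross-section of the tube between the balls.
\end{example}

The local semi-norm always allows a thin shape to be thickened, whether or not there is room.
\begin{lemma}\label{lem:Thicken}
Let $Z$ be admissible and $L\geq 1$.
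There is $\epsilon>0$ such that, if $\Omega_0\subset\Omega^*$ is $\epsilon$-thin, $\Phi\in\cU_L$ and $J(\Phi)\leq\frac12\cJ^*$, then $\sigma(\Phi)\geq\frac1{12}|\cJ^*|$.
\end{lemma}
\begin{proof}
We measure a path in $\Omega_0$ by the length of its image under $\Phi$, and let $s(x)$ be the resulting distance from $x_0$ to $x$.
Then $|D_\Phi s|\leq 1$.
Take a path $y\colon[0,\ell]\to\Omega_0$ from $x_0$ to $x_1$, parametrised by this length, with $\ell\leq s(x_1)+\epsilon$.
It satisfies $|s(y(t))-t|\leq\epsilon$.
Let $\xi\colon\R\to\R^d$ be smooth and $1$-Lipschitz with $|\xi-\Phi\circ y|\leq\epsilon$ on $[0,\ell]$, and set $U:=\Phi-\xi\circ s$.

Every $x\in\Omega_0$ is within distance $L\epsilon$ of some $y(t)$, so
\begin{equation}
|U(x)|\leq L\epsilon+\epsilon+|t-s(x)|\leq 4L\epsilon.
\end{equation}
Furthermore, $D_\Phi U=I-\xi'(s)\otimes D_\Phi s$ has norm at most $2$ and trace at least $d-1\geq 1$.
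For $\eta>0$, let $g:=\min\{1,\max\{-Z,0\}/\eta\}$ and $W:=g(\Phi)U$.
Since $gZ\leq 0$ and $gZ\leq Z+\eta$, we find
\begin{equation}
\|W\|_\Phi\leq 2+C_\eta L\epsilon,\quad J'(\Phi)[W]\leq J(\Phi)+(\eta+C_\eta L\epsilon)L^d|\Omega^*|,
\end{equation}
where $C_\eta$ depends only on $Z$ and $\eta$.
Choosing first $\eta$ and then $\epsilon$ small gives $\|W\|_\Phi\leq 3$ and $J'(\Phi)[W]\leq\frac14\cJ^*$.
\end{proof}

\begin{theorem}\label{thm:Thin}
Let $Z$ be admissible, $\gamma\in(0,1)$, $m\geq 2$ and $\delta>0$.
There is a Lipschitz domain $\Omega_0\subset\Omega^*$, homeomorphic to a ball and with $0<\cJ(\Omega_0)-\cJ^*<\delta$, such that:
\begin{enumerate}
\item[(i)] every run of the $W^{1,\infty}$ method satisfies $J(\Phi_k)<m\cJ^*$ after finitely many steps;
\item[(ii)] every descent sequence of injective maps satisfies, for all $k$,
\begin{equation}
J(\Phi_k)-\cJ^*\geq\left(1-\frac1m\right)\left(\cJ(\Omega_0)-\cJ^*\right).
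\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $c:=\frac1{12}|\cJ^*|$, $T:=12m/\gamma$ and $L:=e^{2T}$, and take $\epsilon$ from Lemma \ref{lem:Thicken}.
Choose $\lambda>0$ so small that $G:=\{Z<-\lambda\}$ is connected and
\begin{equation}
\cJ(G)-\cJ^*\leq\frac12\min\left\{\delta,\frac{|\cJ^*|}2\right\},\quad\frac{2dL^d|\Omega^*|\lambda}{\gamma c}\leq\frac1{2m}.
\end{equation}
By Example \ref{ex:Beads}, there is an $\epsilon$-thin $\Omega_0\subset G$ with $\cJ(\Omega_0)-\cJ(G)\leq\frac1{2m}(\cJ(G)-\cJ^*)$.
The initial error $e_0:=\cJ(\Omega_0)-\cJ^*$ satisfies $0<\cJ(G)-\cJ^*\leq e_0<\min\{\delta,\frac12|\cJ^*|\}$.

Along a descent sequence, Lemma \ref{lem:Thicken} gives $\sigma(\Phi_k)\geq c$ whenever $\tau_k\leq T$.
Therefore
\begin{equation}\label{eq:Linear}
J(\Phi_k)\leq\cJ(\Omega_0)-\gamma c\min\{\tau_k,T\}\quad\forall k\geq 0.
\end{equation}
In a run of the $W^{1,\infty}$ method, $\tau_k$ eventually exceeds $T$ by Lemma \ref{lem:Armijo}.
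As $\gamma cT=m|\cJ^*|$, this proves (i).

If all $\Phi_k$ are injective, then $J(\Phi_k)\geq\cJ^*$, and \eqref{eq:Linear} gives $\tau_k\leq e_0/(\gamma c)<T$.
By \eqref{eq:Distortion}, the shapes $\Omega_k:=\Phi_k(\Omega_0)$ satisfy
\begin{equation}
|\Omega_k|-|G|\leq(e^{2d\tau_k}-1)|G|\leq 2dL^d|\Omega^*|\tau_k.
\end{equation}
Since $G$ minimises $\Omega\mapsto\cJ(\Omega)+\lambda|\Omega|$, we conclude that
\begin{equation*}
\cJ(\Omega_k)\geq\cJ(G)-\lambda(|\Omega_k|-|G|)\geq\cJ(\Omega_0)-\frac{e_0}{2m}-\frac{e_0}{2m}.\qedhere
\end{equation*}
\end{proof}

\subsection{Remarks on the examples}
Theorems \ref{thm:Ball} and \ref{thm:Thin} show that neither a convex initial shape nor a convex integrand is enough to justify the local semi-norm, and that no choice of steps satisfying the Armijo inequality repairs the method while keeping the shapes embedded.
By Theorem \ref{thm:Limit}, the Lipschitz method succeeds on the same data.
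This gives a rigorous reason to use a non-local constraint, such as the one provided by the hold-all domain in \cite[Remark 2.15]{Her23}.

Let us also mention what has not been shown.
The polynomial in Theorem \ref{thm:Ball} depends on $\gamma$ and $m$, and we have no useful bound on its degree.
The quartic of Example \ref{ex:Annulus} is the better candidate for a numerical test.
We do not know whether the limit $-\infty$ in Theorem \ref{thm:Limit} occurs, whether the optimal shape in Theorem \ref{thm:Ball} may be star-shaped when $d=2$, or whether the method can fail when $Z$ and $\Omega_0$ are both convex.

\end{document}
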